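\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}
\newtheorem{alg}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Let}{\coloneqq}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\pmat}[1]{\begin{pmatrix}#1\end{pmatrix}}

\title{Elementary proofs of deterministic and probabilistic criteria\\ for contractive cycles in switched linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short, self-contained proof of a theorem of Kundu, Balachandran and Chatterjee on the randomized synthesis of stabilizing switching signals. Suppose that each vertex of the digraph of a discrete-time switched linear system has at least $m\geq1$ stable outneighbours, and that its bounded random weights have normalized conditional drift at most $-r<0$ along cycles of stable vertices. We show that their algorithm returns a contractive cycle with probability at least $1-(1-r^2)^{m/2}$, which implies their bound $1-e^{-r^2m/2}$. The proof estimates one product from above and from below, and quotes no concentration inequality. The drift condition is used in the original proof but omitted from the original statement; an example shows that the statement is false without it. We also prove their deterministic criterion by a minimality argument.
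\end{abstract}

\section{Introduction}
\label{s:intro}

In a \emph{switched system}, the dynamics in force at each time are chosen from a given family by a \emph{switching signal} \cite{Liberzon}. When only some transitions are allowed, the signals are the infinite walks on a digraph. Lyapunov-like functions put weights on this digraph, and stability follows from an asymptotic condition on the weights collected along the walk \cite{KC}. One way to meet this condition is to repeat a closed walk of negative net weight, called a \emph{contractive} walk.

Our subject is the article \cite{KBC} of Kundu, Balachandran and Chatterjee. Its main theorem \cite[Theorem 20]{KBC} says that, on a well connected digraph with suitable random weights, an algorithm that never reads the weights finds a contractive cycle with high probability. The proof takes the Doob decomposition of the accumulated weight, estimates the compensator, and applies Azuma's inequality \cite{Azuma} to the martingale part. The result was taken up again in \cite{BKC} and carried over to nonlinear systems in \cite{Kundu}. A deterministic companion \cite[Theorem 11]{KBC} reduces closed contractive walks to circuits and then to cycles, by two recursive decompositions. These theorems answer the following questions:
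\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Is anything lost by searching for contractive cycles only, instead of all closed contractive walks?
\item How likely is a cycle chosen without knowledge of the weights to be contractive?
\end{enumerate}
Our contributions are as follows.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item For (a), a shortest closed contractive walk is already a cycle. This is the folklore argument for negative cycles, and we include it so that both theorems are covered.
\item For (b), let $Z_1,\dots,Z_n\in[-1,1]$ be the normalized net weights of the steps of the cycle, and assume that each has mean at most $-r$ given the earlier ones. The product $\prod_k(1+rZ_k)$ has mean at most $(1-r^2)^n$, and it is at least $(1-r^2)^{n/2}$ whenever the cycle is not contractive. The quotient of these two numbers bounds the probability of failure, and is smaller than the bound in \cite{KBC}.
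\item One hypothesis of \cite[Theorem 20]{KBC} has to be made explicit. The statement there restricts only the unconditional means of the edge weights, whereas its proof uses conditional means. Read literally, the statement is false (Example \ref{ex:counter}). We prove it under the conditional inequality on which its proof rests. This covers independent weights, as well as the later formulation in \cite{Kundu} with unit dwell times.
\end{itemize}

The ingredients of our answer to (b) have precedents. For independent summands, the tail bound $(1-r^2)^{n/2}$ is a special case of a theorem of Hoeffding \cite[Theorem 1]{Hoeffding}, who also noted the extension of his method to martingales. The product is the capital of a gambler who stakes a fixed fraction, as in Kelly \cite{Kelly}; such products are used to prove concentration in \cite{OJ,WR}. The closest argument known to us is that of Orabona and Jun \cite[Proposition 1]{OJ}, who follow \cite{OP}. They bound the capital from below by the same convexity step as ours, and then optimize the stake to reach a relative entropy. Our bound on the length of the cycle is Dirac's maximal path argument \cite{Dirac}, which also underlies \cite[Lemma 19]{KBC}.

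The simplification comes from the fact that contractivity concerns only the \emph{sign} of a sum. For this event the summands need not be centred, the stake can be taken to be $r$ itself, and both estimates are powers of the same number $1-r^2$. The steps needed for a general tail inequality then drop out; see Remark \ref{r:compare}.

We fix the setting in \S\ref{s:prelims} and state the two theorems in \S\ref{s:solA} and \S\ref{s:solB}. Examples follow in \S\ref{s:numex} and closing comments in \S\ref{s:concln}. All proofs of the stated results are in \S\ref{s:proofs}, and none depends on a result from the references.

\medskip\noindent\textbf{Notation.} We write $\N$ for the positive integers, $\N_0$ for $\N\cup\{0\}$, and $\abs{\cdot}$ for the size of a set or the number of steps of a walk. Probability and expectation are $\PP$ and $\EE$. In a digraph, $N^+_S(v)$ is the set of outneighbours of $v$ that lie in $S$.

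\section{Preliminaries}
\label{s:prelims}

The setting is that of \cite[\S2]{KBC}. Given a finite set $\P$, invertible matrices $A_i\in\R^{d\times d}$ for $i\in\P$, and a signal $\sigma:\N_0\to\P$, consider
\begin{equation}
\label{e:swsys}
x(t+1)=A_{\sigma(t)}x(t),\qquad t\in\N_0.
\end{equation}
This system is \emph{globally asymptotically stable} (GAS) if the origin is Lyapunov stable and attracts every trajectory.

\subsection{Properties of the family}

The set $\P$ is partitioned into the indices $\P_S$ of the asymptotically stable subsystems and the indices $\P_U$ of the unstable ones. The allowed transitions form a set $E(\P)\subset\P\times\P$, which may contain loops. As part of the data we are given forms $V_i(\xi)=\xi^\top P_i\xi$, with $P_i$ symmetric and positive definite, and positive numbers $\lambda_i,\mu_{ij}$ such that, for all $\xi\in\R^d$,
\begin{equation}
\label{e:lyap}
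V_i(A_i\xi)\leq\lambda_iV_i(\xi)\quad(i\in\P),\qquad
V_j(\xi)\leq\mu_{ij}V_i(\xi)\quad((i,j)\in E(\P)).
\end{equation}
Here $\lambda_i<1$ on $\P_S$ and $\lambda_i>1$ on $\P_U$.

\subsection{Properties of the switching signal}

Let $G$ be the digraph $(\P,E(\P))$, with vertex weights $w(j)\Let\abs{\ln\lambda_j}$ and edge weights $w(i,j)\Let\ln\mu_{ij}$. Admissible signals are identified with infinite walks on $G$. A walk $W=(j_0,\dots,j_n)$ with $n\geq1$ is \emph{closed} if $j_n=j_0$. A closed walk is a \emph{circuit} if it repeats no edge, and a \emph{cycle} if $j_1,\dots,j_n$ are distinct. For any finite walk put
\[
\Xi^+(W)\Let\sum_{k=1}^n w(j_{k-1},j_k)+\sum_{\substack{1\leq k\leq n\\ j_k\in\P_U}}w(j_k),
\qquad
\Xi^-(W)\Let\sum_{\substack{1\leq k\leq n\\ j_k\in\P_S}}w(j_k),
\]
and let $\Xi(W)\Let\Xi^+(W)/\Xi^-(W)$ when the denominator is positive.\footnote{The denominator of \cite[(4)]{KBC} is misprinted with $\P_U$ for $\P_S$; compare Remark 5 and (8) there. As in \cite[Convention 10]{KBC}, the base point of a closed walk is counted once. Whether $j_0$ is counted for other walks has no effect on the limit computed in Lemma \ref{l:repeat}.}

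\subsection{The stabilizing condition}

The condition studied in \cite{KC,KBC} for an infinite walk is
\begin{equation}
\label{e:condn}
\limsup_{\abs{W'}\to\infty}\Xi(W')<1,
\end{equation}
where $W'$ runs over its initial segments.

\begin{defn}
A finite walk $W$ is \emph{contractive} if $\Xi^-(W)>0$ and $\Xi(W)<1$.
\end{defn}

Chaining the second inequality in \eqref{e:lyap} around a closed walk $W$ gives $\prod_k\mu_{j_{k-1}j_k}\geq1$, so $\Xi^+(W)\geq0$. Hence a closed walk is contractive if and only if
\begin{equation}
\label{e:negative}
\overline\Xi(W)\Let\Xi^+(W)-\Xi^-(W)=\sum_{k=1}^n\ln\bigl(\mu_{j_{k-1}j_k}\lambda_{j_k}\bigr)<0.
\end{equation}
Questions (a) and (b) now take the following form.
\begin{description}
\item[\textsf{Problem A}] \emph{Reduce the search for a closed walk satisfying \eqref{e:negative} to a search among cycles.}
\item[\textsf{Problem B}] \emph{When the weights are random, find without reading them a cycle that is likely to satisfy \eqref{e:negative}.}
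\end{description}

\section{Solution A}
\label{s:solA}

We first record why closed contractive walks are useful.

\begin{lem}[{cf.\ \cite[Theorem 2(a)]{KC}}]
\label{l:repeat}
The periodic repetition of a closed contractive walk satisfies \eqref{e:condn}, and \eqref{e:swsys} is GAS under the corresponding signal.
\end{lem}

\begin{thm}[{\cite[Theorem 11]{KBC}}]
\label{t:A}
For the weighted digraph $G$ of \eqref{e:swsys}, these statements are equivalent:
\begin{enumerate}[label=\textup{\roman*)},nosep]
\item some closed walk on $G$ is contractive;
\item some circuit on $G$ is contractive;
\item some cycle on $G$ is contractive.
\end{enumerate}
The periodic repetition of any such walk satisfies \eqref{e:condn}.
\end{thm}

Both are proved in \S\ref{s:proofs}.

\section{Solution B}
\label{s:solB}

From now on the digraph and the nonempty set $\P_S$ are fixed, and the weights are random. The following is \cite[Algorithm 1]{KBC}. Its random choices are independent of the weights.

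\begin{alg}
\label{a:cycle}
\mbox{}
\begin{description}[nosep]
\item[Step 1] Start a path at a uniformly chosen vertex $v_0\in\P_S$.
\item[Step 2] Let $v_\ell$ be the last vertex of the path. While $N^+_{\P_S}(v_\ell)$ contains unvisited vertices, append one of them, chosen uniformly, and increase $\ell$ by one.
\item[Step 3] Take the least $i$ with $v_i\in N^+_{\P_S}(v_\ell)$, and return the cycle $(v_i,\dots,v_\ell,v_i)$.
\end{description}
\end{alg}

Let $\Phi:\N\to\R$ be increasing, and put $m\Let\lfloor\Phi(\abs{\P_S})\rfloor$. We assume $m\geq1$, since otherwise the probability bound below says nothing.

\begin{defn}[{\cite[Definition 17]{KBC}}]
\label{d:nice}
The digraph $G$ is \emph{nicely connected} if $\abs{N^+_{\P_S}(j)}\geq m$ for every $j\in\P$. It is \emph{nicely weighted} if, for some constants $A>0$, $0<\beta<B$ and $\alpha<\beta$,
\begin{itemize}[label=$\circ$,nosep]
\item the vertex weights are independent, lie in $(0,B]$, and have mean $\beta$;
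\item the edge weights lie in $[-A,A]$ and have mean at most $\alpha$.
\end{itemize}
\end{defn}

For such a digraph and a cycle $(j_0,\dots,j_n)$ in $\P_S$, set
\[
r\Let\frac{\beta-\alpha}{A+B},\qquad
Z_k\Let\frac{w(j_{k-1},j_k)-w(j_k)}{A+B}\quad(1\leq k\leq n).
\]
Then $Z_k\in[-1,1]$, and $0<r<1$ because $-A\leq\alpha<\beta<B$. Definition \ref{d:nice} gives $\EE[Z_k]\leq-r$. The \emph{drift condition} is the conditional form of this inequality: for each fixed cycle that Algorithm \ref{a:cycle} can return,
\begin{equation}
\label{e:drift}
\EE[Z_k\mid Z_1,\dots,Z_{k-1}]\leq-r\quad\text{almost surely},\qquad 1\leq k\leq n.
\end{equation}

\begin{rem}
\label{r:hyp}
By the tower property, \eqref{e:drift} holds in each of the following cases.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item The increment $w(j_{k-1},j_k)-w(j_k)$ has mean at most $\alpha-\beta$ given the weights met earlier on the cycle. This is what the proof of \cite[Theorem 20]{KBC} takes ``nicely weighted'' to provide when it verifies the supermartingale property.
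\item The conditions on the mean of each weight hold conditionally on all the other weights. This is \cite[Definition 4]{Kundu} with unit dwell times, described there as an adaptation of \cite[Definition 4.1]{BKC}. It suffices because, on a cycle, $Z_1,\dots,Z_{k-1}$ involve neither the edge $(j_{k-1},j_k)$ nor the weight of $j_k$.
\item All vertex and edge weights are mutually independent. This is a special case of the previous one.
\end{itemize}
Our proof uses only \eqref{e:drift} and the bounds on the weights. In particular, it does not use independence of the vertex weights.
\end{rem}

\begin{thm}[{cf.\ \cite[Theorem 20]{KBC}}]
\label{t:B}
Let $G$ be nicely connected and nicely weighted, and assume the drift condition \eqref{e:drift}. Then Algorithm \ref{a:cycle} always returns a cycle $W$ in $\P_S$ of length at least $m=\lfloor\Phi(\abs{\P_S})\rfloor$, and
\[
\PP(W\text{ is contractive})\;\geq\;1-(1-r^2)^{m/2}\;\geq\;
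1-\exp\biggl(-\frac12\Bigl(\frac{\alpha-\beta}{A+B}\Bigr)^2m\biggr).
\]
Whenever $W$ is contractive, its periodic repetition satisfies \eqref{e:condn} and makes \eqref{e:swsys} GAS.
\end{thm}

The proof is in \S\ref{s:proofs}.

\begin{rem}
\label{r:compare}
One can shorten the text of the proof in \cite{KBC} by quoting the Azuma--Hoeffding inequality for supermartingales. The work then sits in the usual proof of that inequality, which centres the increments, bounds their conditional moment generating functions by Hoeffding's lemma, and optimizes a parameter. Proofs that pass through relative entropy, as in \cite{OJ} and the survey \cite{Mulzer}, avoid Hoeffding's lemma, but must bound the entropy from below to reach a quadratic exponent. The proof given here has no centring, no lemma on moment generating functions, no optimization and no entropy estimate. Its only analytic tools are $1-u\leq e^{-u}$ and the weighted arithmetic--geometric mean inequality for two numbers.
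\end{rem}

\section{Numerical Examples}
\label{s:numex}

\begin{exmp}
The values $A=\beta=2.5$, $B=5$, $\alpha=0$ of \cite[\S5]{KBC} give $r=1/3$. Under the hypotheses of Theorem \ref{t:B}, the probability of failure is at most $(8/9)^{m/2}$, compared with $e^{-m/18}$ in \cite{KBC}. These bounds first fall below $0.01$ at $m=79$ and $m=83$, respectively.
\end{exmp}

\begin{exmp}
\label{ex:counter}
Definition \ref{d:nice} alone does not imply the bound. Let $\P=\P_S=\{1,\dots,2m\}$, and allow exactly the transitions between indices of opposite parity. Then $G$ is nicely connected with $\Phi(s)=s/2$. Let a single random variable $a$ equal $e$ with probability $1/4$ and $1$ otherwise, and put
\begin{align*}
A_i&=e^{-1/2}\pmat{0&1/a\\a&0},& P_i&=\pmat{a^2&0\\0&1}&&\text{for odd }i,\\
A_i&=e^{-1/2}\pmat{0&a\\1/a&0},& P_i&=\pmat{1&0\\0&a^2}&&\text{for even }i.
\end{align*}
We have $A_i^\top P_iA_i=e^{-1}P_i$, and the smallest constants in \eqref{e:lyap} are $\lambda_i=e^{-1}$ and $\mu_{ij}=a^2$. The vertex weights all equal the constant $1$, so they are independent. The edge weights all equal $2\ln a$, which has mean $1/2$. Thus $G$ is nicely weighted with $A=B=2$, $\alpha=1/2$ and $\beta=1$.

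Every cycle has $\overline\Xi(W)=\abs{W}(2\ln a-1)$, so it is contractive with probability exactly $3/4$, whatever $m$ is. The bound of \cite[Theorem 20]{KBC} is $1-e^{-m/128}$, which exceeds $3/4$ for $m\geq178$. In fact, when $a=e$ no admissible signal is stabilizing: the transition matrix over the first $2t$ steps is the $t$-th power of $\operatorname{diag}(e,e^{-3})$ or of $\operatorname{diag}(e^{-3},e)$.
\end{exmp}

\section{Conclusion}
\label{s:concln}

The deterministic theorem of \cite{KBC} follows from choosing a shortest closed contractive walk. Its probabilistic theorem, under the drift condition used in the original proof, follows with a slightly better bound from two estimates of one product. That condition cannot simply be deleted. It enters only through \eqref{e:upper} below, so any other model of dependence that yields \eqref{e:upper} gives the same guarantee.

\section{Proofs of Main Results}
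\label{s:proofs}

\begin{proof}[Proof of Lemma \ref{l:repeat}]
Let $W$ be closed and contractive, of length $n$. An initial segment $W'$ of its repetition consists of $q$ copies of $W$ and fewer than $n$ further steps. So $\Xi^\pm(W')=q\,\Xi^\pm(W)+O(1)$, and $\Xi(W')\to\Xi(W)<1$.

By \eqref{e:lyap}, the quantity $u(t)\Let V_{\sigma(t)}(x(t))$ satisfies $u(t+1)\leq\mu_{\sigma(t)\sigma(t+1)}\lambda_{\sigma(t)}u(t)$. Over one period these factors multiply to $\rho\Let e^{\overline\Xi(W)}<1$. Hence $u(t)\leq C\rho^{\lfloor t/n\rfloor}u(0)$, with $C$ independent of $t$ and $x(0)$. Since the $V_i$ are positive definite, the system is GAS.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:A}]
Cycles are circuits and circuits are closed walks, so iii) $\Rightarrow$ ii) $\Rightarrow$ i). Assume i), and let $W=(j_0,\dots,j_n)$ be a shortest closed walk with $\overline\Xi(W)<0$. If $j_p=j_q$ for some $1\leq p<q\leq n$, then
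\[
(j_p,\dots,j_q)\qquad\text{and}\qquad(j_0,\dots,j_p,j_{q+1},\dots,j_n)
\]
are shorter closed walks whose values of $\overline\Xi$ add up to $\overline\Xi(W)$. One of these values is negative, contradicting minimality. So $W$ is a cycle. The last assertion is contained in Lemma \ref{l:repeat}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:B}]
Step 2 ends because $\P_S$ is finite. At that moment all the stable outneighbours of $v_\ell$, of which there are at least $m$, lie on the path. The returned cycle starts at the earliest of them, so it contains them all and has length $n\geq m$.

The output is independent of the weights, so it suffices to bound the probability of failure for each fixed possible output. By \eqref{e:negative}, failure is the event $F\Let\{Z_1+\dots+Z_n\geq0\}$. Consider
\[
\Pi\Let\prod_{k=1}^n(1+rZ_k).
\]
Each factor is positive and, by \eqref{e:drift}, has mean at most $1-r^2$ given the earlier ones. Taking conditional expectations from the last factor to the first gives
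\begin{equation}
\label{e:upper}
\EE[\Pi]\leq(1-r^2)^n.
\end{equation}
For $z\in[-1,1]$, the weighted arithmetic--geometric mean inequality gives
\[
1+rz=\frac{1+z}{2}(1+r)+\frac{1-z}{2}(1-r)
\;\geq\;(1+r)^{\frac{1+z}{2}}(1-r)^{\frac{1-z}{2}}
=\sqrt{1-r^2}\,\Bigl(\frac{1+r}{1-r}\Bigr)^{z/2}.
\]
Multiplying over $z=Z_1,\dots,Z_n$ shows that $\Pi\geq(1-r^2)^{n/2}$ on $F$. Since $\Pi>0$ everywhere, \eqref{e:upper} yields
\[
\PP(F)\leq\frac{\EE[\Pi]}{(1-r^2)^{n/2}}\leq(1-r^2)^{n/2}\leq(1-r^2)^{m/2}\leq e^{-r^2m/2}.
\]
Lemma \ref{l:repeat} gives the last assertion.
\end{proof}

\end{document}
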